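# Sharp Transient Growth of the Double Inertial Relaxed Projection Algorithm on Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Ye proved that their double inertial relaxed projection algorithm (DIRPA) converges from every initial step-size $\lambda_1$, and tested it on affine variational inequalities. We determine the worst-case cost of a large $\lambda_1$ for monotone operators $F(x)=Mx+q$. Let $\lambda_1\|M\|\le K$, and let at most $m$ singular values of $\lambda_1M$ exceed $1$. Fix any admissible values of the other parameters, take equal starting points, and let $K\to\infty$. The distance to the solution set can then grow by the factor $K^{(1+o(1))p}$, and by no more, where $p=\frac{m-1}{2}\log_2\log K$ for fixed $m\ge2$ and $p=\frac14\log_{1/\mu}K$ for unrestricted $m$. Here $\mu$ is the parameter of the step-size rule. In particular, superpolynomial growth occurs for positive definite problems on polytopes in $\mathbb R^4$. In both regimes the worst-case number of iterations needed to reach a sufficiently small residual $\varepsilon$ is $K^{(2+o(1))p}\varepsilon^{-2}$. The growth is at most polynomial if $M$ is normal, if there are no constraints, or if $m\le1$.

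**Keywords.** Affine variational inequalities, Double inertial step, Self-adaptive step-size, Transient growth, Lower bounds.

## 1. Introduction

Take a nonempty closed convex set $C\subseteq\mathbb R^D$ and a monotone affine operator $F(x)=Mx+q$. The variational inequality VI$(C,F)$ asks for $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.$$
We write $S$ for its solution set.

The extragradient method of Korpelevich [1] solves this problem with two projections onto $C$ per iteration. The methods of Tseng [2] and of Censor, Gibali and Reich [3] need only one. A constant step-size in these methods has to be chosen from a Lipschitz constant of $F$. Backtracking [4] removes this requirement. So does the rule of Yang, Liu and Liu [5], which never repeats a step. If $\omega^n$ and $y^n$ are the two points where $F$ is evaluated, it sets
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|\omega^n-y^n\|}{\|F(\omega^n)-F(y^n)\|}\Big\},\tag{1.1}$$
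with $\lambda_{n+1}=\lambda_n$ when the denominator vanishes.

Yao, Iyiola and Shehu [6] combined (1.1) with two inertial steps, and Anh [7] enlarged the half-space used in [3]. Zou and Ye [8] joined these ideas in DIRPA and proved its weak convergence for Lipschitz pseudomonotone operators in Hilbert space, under a weak semicontinuity condition. Their theorem allows every $\lambda_1>0$, but its descent inequality holds only from an unquantified index on. Their experiments use $\lambda_1=0.1$ throughout, for positive definite linear operators on polyhedra and on the nonnegative orthant [8, Examples 4.1 and 4.2].

We ask for the best quantitative form of this theorem on affine problems. Rates are known for other adaptive schemes; see, for example, [9, 10, 11]. Transient growth of non-normal linear iterations is classical [12], and exact worst-case laws for cascaded gradient methods were recently found in [13]. These results do not cover the interaction of (1.1) with a projection, and we know of no earlier lower bound for it on affine problems.

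The answer depends on the number $m$ of singular values of $\lambda_1M$ that exceed $1$. Suppose that $\lambda_1\|M\|\le K$ and $x^0=x^1$, and write the worst value of $\sup_n\operatorname{dist}(x^n,S)/\operatorname{dist}(x^1,S)$ as $K^p$. For every fixed admissible choice of the other parameters, Theorems 3.8 and 4.4 give the following as $K\to\infty$.

| Monotone affine problems | Exponent $p$ |
|---|---|
| $M$ normal, or $C=\mathbb R^D$, or $m\le1$ | $O(1)$ |
| fixed $m\ge2$ | $(1+o(1))\frac{m-1}{2}\log_2\log K$ |
| all finite $m\ge2$, uniformly | of order $m\log(1+\frac{\log K}{m})$ |
| unrestricted $m$ | $(1+o(1))\frac14\log_{1/\mu}K$ |

The second line is attained by positive definite problems on polytopes in $\mathbb R^{m+2}$. The last is attained even with $q=0$, $M$ positive definite and $C$ an orthant, which is the class of [8, Example 4.2]. In the second and last lines, the worst-case iteration count over monotone problems is $K^{(2+o(1))p}\varepsilon^{-2}$ for small $\varepsilon$. Thus the theorem of [8] cannot be improved to a bound $\operatorname{poly}(K)\,\varepsilon^{-2}$, even for affine problems in $\mathbb R^6$.

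The cause is that (1.1) measures $\|Md\|$ for $d=\omega^n-y^n$, whereas the length of a constrained step is controlled by $\|M^{\top}d\|$. The mismatch can hide an amplification of order $\sqrt{\lambda_n\|M\|}$. This requires a singular value $s$ suited to $\lambda_n$, and each such step roughly replaces $\lambda_ns$ by its square root. Hence one singular value can be used about $\log_2\log K$ times.

Section 2 collects facts about projections and monotone matrices. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the matching examples.

## 2. Preliminaries

We write $P_C$ for the metric projection and $N_C(y)=\{v:\langle v,x-y\rangle\le0,\ \forall x\in C\}$ for the normal cone at $y\in C$. The map $P_C$ is nonexpansive, and
$$y=P_C(x)\iff y\in C\ \text{ and }\ x-y\in N_C(y).\tag{2.1}$$
We also use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\quad t\in\mathbb R.\tag{2.2}$$

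**Definition 2.1.** A square matrix $M$, not necessarily symmetric, is *monotone* if $\langle Mx,x\rangle\ge0$ for all $x$. It is *positive definite* if the inequality is strict for $x\ne0$.

For monotone $M$, the function $[x]:=\langle Mx,x\rangle^{1/2}$ is a seminorm. The Cauchy–Schwarz inequality for $M+M^\top$ reads
$$\langle Mx,y\rangle+\langle My,x\rangle\le2[x][y].\tag{2.3}$$

**Lemma 2.2.** *Let $M$ be monotone, $\lambda>0$, $d\ne0$ and $r=\lambda\|Md\|/\|d\|$. If $\lambda[d]^2>\frac12\|d\|^2$, then $M$ has a singular value $s$ with $\frac18<\lambda s\le8r^2$.*

*Proof.* Note that $r>\frac12$. If there is no such $s$, write $d=d'+d''$, where $d'$ and $d''$ are spanned by the right singular vectors with $\lambda s\le\frac18$ and with $\lambda s>8r^2$, respectively. Then $\lambda[d']^2\le\frac18\|d\|^2$. Since $Md'\perp Md''$,
$$\lambda[d'']^2\le\|\lambda Md''\|\,\|d''\|\le\frac{\|\lambda Md''\|^2}{8r^2}\le\frac18\|d\|^2.$$
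Hence $\lambda[d]^2\le2\lambda[d']^2+2\lambda[d'']^2\le\frac12\|d\|^2$, a contradiction. □

## 3. Algorithm and Its Worst-Case Analysis

We recall the method of [8] and then bound the effect of the steps at which $\lambda_n$ is too large.

**Algorithm 3.1** (DIRPA). Given $\lambda_1>0$ and $x^0,x^1$, compute for $n\ge1$
$$\begin{cases}z^n=x^n+\delta_n(x^n-x^{n-1}),\\ \omega^n=x^n+\theta_n(x^n-x^{n-1}),\\ x^{n+1}=(1-\alpha_n)z^n+\alpha_nu^n,\end{cases}\tag{3.1}$$
where $y^n=P_C(\omega^n-\lambda_nF(\omega^n))$, $u^n=P_{T_n}(\omega^n-\lambda_nF(y^n))$ and
$$T_n=\{x:\langle\omega^n-\lambda_nF(\omega^n)-y^n,\,x-y^n\rangle\le\gamma\|\omega^n-y^n\|^2\}.$$
Update $\lambda_n$ by (1.1).

**Assumption 3.2.**

(I) $0<\mu<1$ and $0\le\gamma<\frac{1-\mu}{2}$.

(II) $0\le\theta_n\le\theta_{n+1}\le1$.

(III) For some $\kappa>2$ and $\bar\delta<1-\sqrt{2/\kappa}$, we have $0<\alpha\le\alpha_n\le\alpha_{n+1}<\frac1{1+\kappa}$ and $0\le\delta_n\le\delta_{n+1}\le\min\{\bar\delta,\theta_1\}$.

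**Remark 3.3.** Every parameter choice of [8] with $\gamma\ge0$ satisfies Assumption 3.2. The sign condition is implicit there, since it gives $C\subseteq T_n$. We omit the stopping test $x^n=\omega^n=y^n$. It can hold only when $x^n\in S$, which does not happen at the times used in our lower bounds.

Assumption 3.2 is in force from now on. Replacing $(F,\lambda_1)$ by $(F/L,L\lambda_1)$ with $L>0$ does not change the iterates, so we normalize as follows.

**Definition 3.4.** For $1\le m\le\infty$, the class $\mathcal A_m(K)$ consists of the instances, in any dimension, with $M$ monotone, $S\ne\emptyset$,
$$\|M\|\le1,\qquad\lambda_1=K,\qquad x^0=x^1,\qquad\operatorname{dist}(x^1,S)\le1,$$
and at most $m$ singular values of $M$ larger than $1/K$. With $\operatorname{res}(x)=\|x-P_C(x-F(x))\|$, put
$$E_m(K)=\sup_{\mathcal A_m(K)}\sup_n\operatorname{dist}(x^n,S),\qquad I_m(K,\varepsilon)=\sup_{\mathcal A_m(K)}\inf\{n\ge1:\operatorname{res}(x^n)\le\varepsilon\}.$$

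Throughout,
$$\ell=\log K,\qquad\eta=1/\ell,\qquad h=\log(1/\mu).$$
Constants $c>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $\mu,\gamma,\kappa,\alpha,\bar\delta$. We take $K$ large in terms of these numbers. We abbreviate
$$d^n=\omega^n-y^n,\qquad e^n=\lambda_nMd^n,\qquad v^n=d^n-\lambda_nF(\omega^n)\in N_C(y^n),\qquad\Delta^n=x^n-x^{n-1},$$
and set $r_n=\|e^n\|/\|d^n\|$, with $r_n=0$ if $d^n=0$.

Rule (1.1) reads $\lambda_{n+1}=\lambda_n/\max\{1,r_n/\mu\}$. Since $r_n\le\lambda_n$, we have $\mu\le\lambda_n\le K$. Call step $n$ *safe* if $r_n^2\le\mu$, and let $U$ be the set of unsafe steps. Each $n\in U$ has $\log(r_n/\mu)>h/2$, so
$$\sum_{n\in U}\log\frac{r_n}{\mu}\le\ell+h,\qquad|U|=O(\ell),\qquad\sum_{n\in U}\log(1+r_n)=O(\ell).\tag{3.2}$$

The first lemma is a version of [8, Lemma 3.9(1)].

**Lemma 3.5.** *Let $t_n=\max\{0,\|v^n\|^2+\langle v^n,e^n\rangle-\gamma\|d^n\|^2\}/\|v^n\|^2$, with $t_n=0$ if $v^n=0$. Then*
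$$u^n=\omega^n-\lambda_nF(y^n)-t_nv^n=y^n+e^n+(1-t_n)v^n,\tag{3.3}$$
*and for every $x\in C$,*
$$\|u^n-x\|^2-\|\omega^n-x\|^2\le-(1-2\gamma-r_n^2)\|d^n\|^2-2\lambda_n\langle F(y^n),y^n-x\rangle.\tag{3.4}$$

*Proof.* Drop the index $n$. We have $\omega-\lambda F(y)=y+v+e$, and (3.3) is the formula for the projection onto a half-space. Since $y,u\in T$, (2.1) gives
$$\|u-y\|^2\le\langle v+e,u-y\rangle\le\gamma\|d\|^2+\tfrac12\|e\|^2+\tfrac12\|u-y\|^2.$$
Thus $\|u-y\|^2\le(2\gamma+r^2)\|d\|^2$. The left side of (3.4) equals $\|u-y\|^2-\|d\|^2+2\langle u-\omega,y-x\rangle$. Now use (3.3) and $\langle v,y-x\rangle\ge0$. □

The next energy goes back to Alvarez and Attouch [14] and is used with two inertial terms in [6, 8, 15]. We need it at unsafe steps as well, together with a two-sided bound. Put $\beta_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n$, so that
$$\Delta^{n+1}=\beta_n\Delta^n+\alpha_n(u^n-\omega^n),\qquad1-\beta_n\ge\tfrac23(1-\delta_n)\ge\tfrac23(1-\bar\delta).\tag{3.5}$$

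**Lemma 3.6.** *Let (3.1) hold with arbitrary vectors $u^n$. For any point $x$, define*
$$\Lambda_n=\|x^n-x\|^2-\beta_n\|x^{n-1}-x\|^2+\kappa(1-\delta_n)\|\Delta^n\|^2,$$
*and let $\tau=\kappa(1-\bar\delta)^2-2>0$. Then*

(1) $\Lambda_n\asymp\|x^n-x\|^2+\|\Delta^n\|^2\asymp\|\omega^n-x\|^2+\|\Delta^n\|^2$;

(2) $\Lambda_{n+1}\le\Lambda_n-\tau\|\Delta^n\|^2+\alpha_n(\|u^n-x\|^2-\|\omega^n-x\|^2)$.

*Proof.* 1. Put $B=\kappa(1-\delta_n)$. As a quadratic form in $(x^n-x,\Delta^n)$, $\Lambda_n$ has the matrix
$$\begin{pmatrix}1-\beta_n&\beta_n\\ \beta_n&B-\beta_n\end{pmatrix}.$$
By (3.5), its determinant is $B(1-\beta_n)-\beta_n\ge\frac43-1$. Its trace lies in $(0,1+\kappa]$. This proves the first equivalence, and the second follows from $0\le\theta_n\le1$.

2. Put $\varphi_n=\|x^n-x\|^2$. By (2.2),
$$\varphi_{n+1}=(1-\alpha_n)\|z^n-x\|^2+\alpha_n\|u^n-x\|^2-\tfrac{1-\alpha_n}{\alpha_n}\|\Delta^{n+1}-\delta_n\Delta^n\|^2,$$
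$$(1-\alpha_n)\|z^n-x\|^2+\alpha_n\|\omega^n-x\|^2\le(1+\beta_n)\varphi_n-\beta_n\varphi_{n-1}+2\|\Delta^n\|^2.$$
Also $\frac{1-\alpha_n}{\alpha_n}\ge\kappa$ and $\|\Delta^{n+1}-\delta_n\Delta^n\|^2\ge(1-\delta_n)(\|\Delta^{n+1}\|^2-\delta_n\|\Delta^n\|^2)$. Hence $\varphi_{n+1}-\beta_n\varphi_n+\kappa(1-\delta_n)\|\Delta^{n+1}\|^2$ is at most the right side of (2). It is at least $\Lambda_{n+1}$, because $\delta_{n+1}\ge\delta_n$ and
$$\beta_{n+1}-\beta_n=(1-\alpha_{n+1})(\delta_{n+1}-\delta_n)+\alpha_{n+1}(\theta_{n+1}-\theta_n)+(\alpha_{n+1}-\alpha_n)(\theta_n-\delta_n)\ge0.\qquad\square$$

By (3.2), factors $1+r_n$ accumulate only to a power of $K$. The following quantity measures the remaining amplification.

**Lemma 3.7.** *Let $x^*\in S$, $n\in U$ and*
$$G_n=\frac{\|d^n\|}{(1+r_n)\|\omega^n-x^*\|}.$$
*Then*

(1) $G_n\le1+\sqrt{\lambda_n\|M\|}$;

(2) *$G_n\le1/b$ if $\langle e^n,d^n\rangle\le(1-b)\|d^n\|^2$ with $b>0$;*

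(3) *$G_n\le1$ if $M$ is normal, and $G_n\le6$ if $C=\mathbb R^D$.*

*Proof.* Drop the index and put $w=\omega-x^*$, which is nonzero because $d\ne0$. Adding $\langle v,y-x^*\rangle\ge0$ and $\lambda\langle F(x^*),y-x^*\rangle\ge0$ gives $\langle d-\lambda Mw,w-d\rangle\ge0$. That is,
$$\|d\|^2\le\langle d,w\rangle+\lambda\langle w,M^\top d\rangle-\lambda[w]^2.$$
If $M$ is normal, then $\|M^\top d\|=\|Md\|$, so $G_n\le1$. In general, (2.3) yields
$$\|d\|^2\le(1+r)\|d\|\|w\|+\lambda\big(2[w][d]-[w]^2\big).\tag{3.6}$$
We have $\lambda[d]^2=\langle e,d\rangle\le r\|d\|^2$, $[w]^2\le\|M\|\|w\|^2$ and $2\sqrt r\le1+r$. These give (1). The last term of (3.6) is also at most $\lambda[d]^2$, which gives (2).

If $C=\mathbb R^D$, then $d=\lambda Mw$, so $\lambda[w]^2\le\|d\|\|w\|$. Thus $2\lambda[w][d]\le\frac12\|d\|^2+2r\|d\|\|w\|$, and (3.6) gives $\|d\|\le(2+6r)\|w\|$. □

The unconstrained case is a form of Kato's inequality $\|Mw\|^2\le2\|w\|\|M^2w\|$ [16].

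**Theorem 3.8.** *Consider an instance in $\mathcal A_m(K)$ and $x^*\in S$ with $\|x^1-x^*\|\le1$. Then*
$$\|x^n-x^*\|,\ \|\omega^n-x^*\|,\ \|y^n-x^*\|\le\Gamma\quad(n\ge1),\qquad\sum_{n\ge1}\big(\|d^n\|^2+\|\Delta^n\|^2\big)\le\Gamma^2,\tag{3.7}$$
*where $\Gamma$ can be chosen as follows, uniformly over the instances concerned:*

(1) *$\log\Gamma=\frac{\ell^2}{4h}+O(\ell\log\ell)$ for every $m$;*

(2) *$\log\Gamma=\frac{m-1}{2}\,\ell\log_2\frac\ell m+O(m\ell)$ if $1\le m\le\ell$;*

(3) *$\log\Gamma=O(\ell)$ if $M$ is normal or $C=\mathbb R^D$.*

*Moreover, $\operatorname{res}(x^n)\le\varepsilon$ for some $n\le1+O(\Gamma^2\varepsilon^{-2})$.*

*Proof.* Take $x=x^*$ in Lemmas 3.5 and 3.6, and note that $\langle F(y^n),y^n-x^*\rangle\ge0$. Put
$$W_n=\Lambda_n+\sum_{j<n}\big(\tau\|\Delta^j\|^2+\alpha(1-2\gamma-\mu)\|d^j\|^2\big).$$
Then $W_1\le1$, and $W_{n+1}\le W_n$ at safe steps. At unsafe steps,
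$$W_{n+1}\le W_n+r_n^2\|d^n\|^2\le\big(1+O((1+r_n)^4G_n^2)\big)W_n.$$
By (3.2) and Lemma 3.6(1), the bounds (3.7) hold with
$$\log\Gamma=O(\ell)+\sum_{n\in U}\log(1+G_n).\tag{3.8}$$
Lemma 3.7(3) now proves (3).

For (1), an unsafe step with $r_n\le1-\eta$ has $G_n\le\ell$ by Lemma 3.7(2). These steps contribute $O(\ell\log\ell)$ to (3.8). Each other unsafe step lowers $\log\lambda_n$ by at least $\tilde h=h+\log(1-\eta)$. By Lemma 3.7(1), those steps contribute at most
$$O(\ell)+\frac12\sum_{j\ge0}\max\{0,\ell-j\tilde h\}=\frac{\ell^2}{4h}+O(\ell).$$

For (2), we first discard two kinds of unsafe steps. Only $O(1)$ of them have $\lambda_n>K/8$, and those with $\langle e^n,d^n\rangle\le\frac12\|d^n\|^2$ have $G_n\le2$. Both kinds contribute $O(\ell)$. By Lemma 2.2, we can assign to each remaining step a singular value $s$ with
$$\tfrac18<\lambda_ns\le8r_n^2.$$
In particular $s>1/K$. If $s=\|M\|$, then $G_n\le1+\sqrt8\,r_n$, and these steps also contribute $O(\ell)$. This settles $m=1$.

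At most $m-1$ other values of $s$ occur. Fix one, let $n_1<\dots<n_J$ be its steps, and put $A_i=\sum_{j=i}^{J-1}\log(r_{n_j}/\mu)$. For $i<J$,
$$A_i\le\log\frac{\lambda_{n_i}}{\lambda_{n_J}}\le\log(64r_{n_i}^2)\le\log64+2(A_i-A_{i+1}).$$
Hence $A_i-\log64\ge2(A_{i+1}-\log64)$. Let $i_0=\lceil2(1+\log64)/h\rceil$. If $J>i_0$, then $A_{J-i_0}\ge i_0h/2\ge1+\log64$, and so $A_1\ge2^{J-i_0-1}$. In all cases,
$$J\le i_0+1+\log_2(1+A_1).$$
By (3.2), the numbers $A_1$ belonging to different $s$ sum to at most $\ell+h$. Concavity of the logarithm bounds the total number of these steps by $(m-1)\log_2(\ell/m)+O(m)$. Each has $\log(1+G_n)\le\ell/2+\log3$, and (2) follows.

Finally, (2.1) gives $y^n=P_C(y^n+v^n/\lambda_n)$, so
$$\|y^n-P_C(\omega^n-F(\omega^n))\|\le|1-1/\lambda_n|\,\|d^n\|.$$
Thus $\operatorname{res}(\omega^n)=O(\|d^n\|)$. Since $\operatorname{res}$ is $3$-Lipschitz, $\sum_n\operatorname{res}(x^n)^2=O(\Gamma^2)$, which proves the last assertion. □

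## 4. Extremal Examples

We first prescribe the step-sizes. Let $k,J\ge1$ be integers, and put $N=kJ$ and $h'=h+3\eta$. Divide the steps $1,\dots,N$ into $k$ consecutive blocks of length $J$. Starting from $\lambda^\circ_1=K$, let $\log\lambda_n^\circ$ fall within each block by the successive amounts
$$2^{J-1}h',\ \dots,\ 2h',\ h'.$$
We require
$$k(2^J-1)h'\le\ell-20\log\ell,\tag{4.1}$$
so that $\lambda_n^\circ\ge\eta^{-20}$ for $n\le N+1$.

**Proposition 4.1.** *Suppose that (4.1) holds. There are a number $R>0$ with*
$$\log R\ge\frac12\sum_{n=1}^N\log\lambda_n^\circ-O(\ell+N\log\ell)\tag{4.2}$$
*and an instance in $\mathcal A_{k+1}(K)$, with $D=k+3$, $M$ positive definite, $C$ a polytope and $S=\{0\}$, such that*

(1) *$x^n\ne0$ for $n\le N$, and $\|x^N\|\ge R$;*

(2) *$\langle v^N,y^N-y\rangle\ge R^2$ for $y\in\{0,y^1,\dots,y^{N-1}\}$.*

*With $R$ fixed, $\|v^N\|$ can be made arbitrarily large.*

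*Proof.* We construct a matrix, then a model trajectory, and finally a polytope that makes DIRPA follow this trajectory. In parts 1–3, $\lambda_n$ means $\lambda_n^\circ$, and $r_n:=\mu\lambda_n/\lambda_{n+1}>1$.

*1. The matrix.* Put $s_0=\frac12$, $s_j=\exp(4\eta)/\lambda_{jJ}$ for $1\le j\le k$, and $s_{k+1}=0$. If $n=jJ-i$ with $0\le i<J$, then
$$\log(\lambda_ns_j)=4\eta+(2^{i+1}-2)h',\qquad\log r_n=2^ih'-h.$$
So for $n$ in block $j$,
$$\lambda_ns_j\ge\exp(4\eta),\qquad r_n^2=\exp(2\eta)\lambda_ns_j,\qquad s_j\le2\eta^{20}.\tag{4.3}$$

Let $\zeta=(\sqrt{s_j})_{j=0}^{k+1}$. Let $A$ be lower triangular, with $A_{jj}=s_j$ and $A_{ij}=2\sqrt{s_is_j}$ for $i>j$. This is a finite triangular model in the sense of Livšic [17], and
$$A+A^\top=2\zeta\zeta^\top.$$
Since $k=O(\ell)$, we have $\|\zeta\|^2=\frac12+o(1)$. The Frobenius norm gives $\|A\|\le\sqrt2\|\zeta\|^2<\frac34$.

The last coordinate vector $a$ satisfies $Aa=A^\top a=0$ and $a\perp\zeta$. For $0\le j\le k$, choose a unit eigenvector $f_j$ with $Af_j=s_jf_j$. Then $f_j\perp a$ and $\langle\zeta,f_j\rangle^2=\langle Af_j,f_j\rangle=s_j$. We fix its sign so that $\langle\zeta,f_j\rangle=\sqrt{s_j}$.

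*2. The model trajectory.* Set $x^0=x^1=f_0$ and use (3.1), with $u^n$ defined as follows. For $n$ in block $j$, write $s=s_j$, $\lambda=\lambda_n$ and $\rho=\rho_n:=\langle\zeta,\omega^n\rangle$. Put
$$d^n=\frac{\rho}{\sqrt s}\big(f_j+\eta^2sf_0+\xi_na\big),\qquad e^n=\lambda Ad^n=\lambda\sqrt s\,\rho\big(f_j+\tfrac12\eta^2f_0\big),$$
$$y^n=\omega^n-d^n,\qquad u^n=y^n+e^n.$$
We choose $\xi_n\ge0$ so that $\|d^n\|=\|e^n\|/r_n$. This is possible because (4.3) gives
$$\frac{\lambda s}{r_n}\big\|f_j+\tfrac12\eta^2f_0\big\|\ge\exp(\eta)(1-\eta^2)\ge1+\eta^2\ge\|f_j+\eta^2sf_0\|.$$

We claim that
$$\rho_n>0,\qquad\|x^n\|,\ \|x^{n-1}\|\le\eta^{-3}\rho_n.\tag{4.4}$$
This holds for $n=1$, since $\rho_1=1/\sqrt2$. Assume it for $n$. Then $\|\omega^n\|,\|z^n\|\le3\eta^{-3}\rho$, and direct computation gives
$$\begin{aligned}&\|d^n\|^2=\lambda\rho^2(1-2\eta+O(\eta^2)),&&\langle e^n,d^n\rangle=\lambda\rho^2(1+O(\eta^2)),\\&\langle\zeta,y^n\rangle=-\eta^2\sqrt{s/2}\,\rho,&&\langle\zeta,e^n\rangle\asymp\eta^2\lambda\sqrt s\,\rho.\end{aligned}\tag{4.5}$$
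Also $\|d^n\|\le\|e^n\|\le2\lambda\sqrt s\,\rho$ and $\lambda\sqrt s\ge\sqrt\lambda\ge\eta^{-10}$.

Up to vectors of norm $O(\eta^{-3}\rho)$, the points $x^{n+1}$ and $\omega^{n+1}$ equal $\alpha_nu^n$ and $(1+\theta_{n+1})\alpha_nu^n$. Therefore
$$\langle\zeta,x^{n+1}\rangle\asymp\rho_{n+1}\asymp\eta^2\lambda\sqrt s\,\rho_n\asymp\eta^2r_n\sqrt{\lambda_n}\,\rho_n,\tag{4.6}$$
and $\|x^{n+1}\|=O(\eta^{-2}\rho_{n+1})$. This proves (4.4) for $n+1$. Iterating (4.6), we also obtain
$$\rho_n/\rho_i\ge c\,\eta^{-8}\lambda_i/\lambda_n\qquad(i<n).\tag{4.7}$$

*3. Separation.* Put $g^n=d^n/\lambda_n-A\omega^n$ and $\phi_n=\frac12\langle g^n,y^n\rangle$. Since $\lambda_ng^n=d^n-e^n-\lambda_nAy^n$,
$$2\lambda_n\phi_n=\langle e^n-d^n,d^n\rangle+\langle d^n-e^n,\omega^n\rangle-\lambda_n\langle\zeta,y^n\rangle^2.$$
By (4.3)–(4.5), the last two terms are $O(\eta^7\lambda_n\rho_n^2)$, and
$$\phi_n=(\eta+O(\eta^2))\rho_n^2>0.$$

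Next, $\|y^i\|=O(\sqrt{\lambda_i}\rho_i)$, and $A^\top y^i=2\langle\zeta,y^i\rangle\zeta-A\omega^i+e^i/\lambda_i$ has norm $O(\eta^{-3}\rho_i)$. For $i\ne n$, (4.7) thus gives
$$|\langle g^n,y^i\rangle|=O\Big(\big(\sqrt{\lambda_i/\lambda_n}+\eta^{-6}\big)\rho_n\rho_i\Big)=O\big(\eta^2\rho_{\max\{n,i\}}^2\big)\le\tfrac12(\phi_n+\phi_i).$$
Set $y^0=0$ and $\phi_0=0$. For $1\le n\le N$ and $0\le i\le N$ with $i\ne n$, we obtain
$$\langle g^n,y^n-y^i\rangle-(\phi_n-\phi_i)=\phi_n+\phi_i-\langle g^n,y^i\rangle\ge\tfrac12\phi_n.\tag{4.8}$$
These are strict convex interpolation inequalities; compare [18].

*4. The instance.* For large $Q$, define on $\mathbb R^{k+2}\times\mathbb R$
$$M=(A\oplus0)+Q^{-1}\mathrm{Id},\qquad q=(0,Q),\qquad C=\operatorname{conv}\{Y^0,\dots,Y^N\},\quad Y^i=(y^i,\phi_i/Q).$$
The matrix $M$ is positive definite and $\|M\|\le1$. As $A$ has rank $k+1$, at most $k+1$ singular values of $M$ exceed $1/Q$. Since $Y^0=0$ and $\langle q,Y^i\rangle\ge0$, we have $S=\{0\}$. With the starting point $(f_0,0)$, this instance belongs to $\mathcal A_{k+1}(K)$.

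Mark the quantities generated by DIRPA with the index $Q$. We show by induction that $x_Q^n\to(x^n,0)$ and $\lambda_{n,Q}\to\lambda_n$ as $Q\to\infty$. Assume this up to some $n\le N$. Then
$$V:=\omega_Q^n-\lambda_{n,Q}F(\omega_Q^n)-Y^n=\lambda_{n,Q}\big(g^n+o(1),\,-Q+o(1)\big).$$
By (4.8), $\langle V,Y^n-Y^i\rangle$ has a limit of at least $\frac12\lambda_n\phi_n>0$ for each $i\ne n$. So for large $Q$, (2.1) gives $y_Q^n=Y^n$ and $v_Q^n=V$.

It follows that $d_Q^n\to(d^n,0)$, $e_Q^n\to(e^n,0)$ and $\lambda_{n+1,Q}\to\lambda_{n+1}$. Since $\|v_Q^n\|\to\infty$, the formula for $t_n$ in Lemma 3.5 gives $(1-t_{n,Q})v_Q^n\to0$. Hence $u_Q^n\to(u^n,0)$, which completes the induction.

Take $R=c\rho_N$ with $c$ small, and then $Q$ large. Estimate (4.6) gives (1) and (4.2). Assertion (2) follows from $\frac12\lambda_N\phi_N>\rho_N^2$. □

These instances have a large vector $q$ and a thin polytope. When the dimension may grow, neither is needed.

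**Proposition 4.2.** *There is an instance in $\mathcal A_\infty(K)$ with $q=0$, $M$ positive definite, $C=\mathbb R_+^D$ and $D=O(\ell)$, for which $S=\{0\}$ and*
$$\log\sup_n\|x^n\|\ge\frac{\ell^2}{4h}-O(\ell\log\ell).$$

*Proof.* By rescaling, it suffices to work with $\lambda_1=K/5$ and $\|M\|\le5$. We prescribe the trajectory first and define $M$ afterwards.

*1. The trajectory.* Let $a_n,b_{n-1},c_n$ $(n\ge1)$ be distinct coordinate vectors. Put $w_n=a_n-b_{n-1}-c_n$, $R_1=\frac12$ and $x^0=x^1=\omega^1=R_1w_1$. As long as $\lambda_n\ge\eta^{-20}$, define
$$y^n=\sqrt{\lambda_n}R_nb_n,\qquad R_{n+1}=\alpha_n(1+\theta_{n+1})\eta\sqrt{\lambda_n}R_n,\qquad\omega^{n+1}=R_{n+1}w_{n+1},$$
and solve (3.1) for $x^{n+1}$ and $u^n$. The point $x^{n+1}=(\omega^{n+1}+\theta_{n+1}x^n)/(1+\theta_{n+1})$ is a convex combination of $\omega^1,\dots,\omega^{n+1}$. Hence
$$u^n=R_n\Big(\eta\sqrt{\lambda_n}\,w_{n+1}+\sum_{j\le n}\vartheta_{nj}w_j\Big),\qquad\vartheta_{nj}=O(R_j/R_n),\qquad\sum_j|\vartheta_{nj}|=O(1).$$

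Put $d^n=\omega^n-y^n$ and $e^n=u^n-y^n$. Then $r_n=\|e^n\|/\|d^n\|=1+O(\eta)$, and we set $\lambda_{n+1}=\mu\lambda_n/r_n$. Each step lowers $\log\lambda_n$ by $h+O(\eta)$. So the construction stops after $n_*=O(\ell)$ steps, uses $D=3n_*+3$ coordinates, and gives
$$\log\|x^{n_*+1}\|\ge\log(R_{n_*+1}/2)\ge\frac{\ell^2}{4h}-O(\ell\log\ell).$$

We have $\|d^n\|^2=(\lambda_n+3)R_n^2$, $\langle a_n,e^n\rangle=O(R_n)$ and $\langle a_{n+1},e^n\rangle=-\langle c_{n+1},e^n\rangle=\eta\sqrt{\lambda_n}R_n$. Hence there is a nonnegative multiple $\xi^n$ of $a_{n+1}$ or of $c_{n+1}$, of norm $O(\eta^9)$, such that
$$v^n:=-\lambda_nR_n(a_n+\xi^n)\quad\text{satisfies}\quad\langle v^n,e^n\rangle=\gamma\|d^n\|^2.$$
This vector is nonpositive and orthogonal to $y^n$, so $v^n\in N_C(y^n)$.

*2. The matrix.* On the span $V$ of the independent vectors $w_n,b_n$ $(1\le n\le n_*)$, define $M$ by
$$\lambda_nM\omega^n=d^n-v^n,\qquad\lambda_nMy^n=d^n-v^n-e^n.$$
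By (2.1) and (3.3), in which now $t_n=1$, DIRPA reproduces the prescribed trajectory for every extension of $M$.

With $\tilde b_n=\sqrt{\lambda_n}b_n$, the definition reads
$$Mw_n=a_n+\xi^n+\frac{w_n}{\lambda_n}-\frac{b_n}{\sqrt{\lambda_n}},\qquad M\tilde b_n=a_n+\xi^n-\frac{\eta w_{n+1}}{\sqrt{\lambda_n}}+\frac1{\lambda_n}\Big(w_n-\sum_{j\le n}\vartheta_{nj}w_j\Big).$$
Up to errors $O(\eta^9)$, it follows that
$$\langle Mw_n,w_n\rangle=\langle M\tilde b_n,w_n\rangle=1,\qquad\langle Mw_n,\tilde b_n\rangle=-1,\qquad\langle M\tilde b_n,\tilde b_n\rangle=\eta,$$
and that the corresponding products with different indices vanish. For the products with $\tilde b_i$, $i<n$, this uses $R_{i+1}\sqrt{\lambda_i}=O(R_n\sqrt{\lambda_n})$. Thus every nonzero $x=\sum_n(p_nw_n+p_n'\tilde b_n)$ satisfies
$$\langle Mx,x\rangle\ge\big(\eta-O(n_*\eta^9)\big)\sum_n(p_n^2+p_n'^2)>0.$$

The coefficients of $w_n$ and $b_n$ in $x\in V$ are $\langle x,a_n\rangle$ and $\langle x,b_n+a_{n+1}\rangle$. Since $Mw_n-a_n$ and $Mb_n$ have norm $O(\eta^9)$, we get $\|M|_V\|\le2$.

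Let $\Pi$ be the orthogonal projection onto $V$, and let $B=M\Pi$. Extend $M$ as $B+(\mathrm{Id}-B^\top)(\mathrm{Id}-\Pi)$. This matrix has norm at most $5$. Its quadratic form is $\langle M\Pi x,\Pi x\rangle+\|x-\Pi x\|^2$, so it is positive definite. □

We next turn a large excursion into a long running time. A slow rotation is the standard source of $\varepsilon^{-2}$ lower bounds [19]. One additional linear constraint transfers the excursion to such a rotation, without adding a singular value above $1/K$.

**Proposition 4.3.** *Let $R$ be as in Proposition 4.1, let $m\ge k+1$, and let (3.7) hold with the same $\Gamma$ throughout $\mathcal A_m(K)$. Then, for all sufficiently small $\varepsilon>0$,*
$$I_m(K,\varepsilon)\ge c\,\frac{R^{12}}{K^2\Gamma^{10}}\,\varepsilon^{-2}.$$
*The instances are posed on a polyhedron in $\mathbb R^{k+5}$.*

*Proof.* Let $(C_0,F_0)$ be an instance from Proposition 4.1, and write $v^*,y^*$ for its $v^N,y^N$. We choose it with $\|v^*\|\ge4K\Gamma$. Note that $R\le\Gamma$, and that $\langle F_0(x),x\rangle\ge\nu\|x\|^2$ on $C_0$ for some $\nu>0$.

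Write points of $\mathbb R^{k+3}\times\mathbb R^2$ as $x=(\bar x,\hat x)$. Let $\mathbf i=(1,0)$, let $\Omega$ be the rotation by a right angle, and put $b=R^2/(4\Gamma)\le R/4$. For $0<\sigma\le1/K$, define
$$F(x)=(F_0(\bar x),\sigma\Omega\hat x),\qquad C=\{x:\bar x\in C_0,\ \chi(x)\le0\},$$
$$\chi(x)=\langle v^*,\bar x-y^*\rangle+b^2-b\langle\hat x,\mathbf i\rangle.$$
Keep the starting point, with $\hat x^1=0$.

By Proposition 4.1(2), $\chi(0,\hat x)\le-R^2+R^2/16+R^2/2$ when $\|\hat x\|\le2\Gamma$. So there is $\varepsilon_0>0$, independent of $\sigma$, such that
$$\chi(x)<0\quad\text{whenever }\|\bar x\|\le\varepsilon_0\text{ and }\|\hat x\|\le2\Gamma.\tag{4.9}$$
The origin is a solution and the instance lies in $\mathcal A_m(K)$, so (3.7) holds with $x^*=0$. If $v\in N_C(x)$, then $\hat v$ is a nonpositive multiple of $\mathbf i$, and $\hat v=0$ when $\chi(x)<0$.

Below, $c_*>0$ and the constants in $O_*(\cdot)$ may depend on everything except $\sigma$ and $n$.

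*1. The rotation is excited.* By Proposition 4.1(2), the points $(y^n,0)$ of the original run lie in $C$ for $n<N$. The two runs therefore agree up to $x^N$. At step $N$, the point $(y^*+v^*,0)$ projects to $(y^*,b\mathbf i)$, since $\chi$ vanishes there and the difference is $\nabla\chi$.

In the new run, $\|d^N\|\le\Gamma$, $\|e^N\|\le K\Gamma$ and $\|v^N\|\ge4K\Gamma$. Hence $t_N\ge\frac12$, and (3.3) gives
$$\hat x^N=0,\qquad\langle\hat x^{N+1},\mathbf i\rangle=\alpha_Nt_Nb\ge b_0:=\alpha b/2.$$

*2. The new constraint becomes inactive.* By (4.9), $p^n=(0,\hat\omega^n)$ belongs to $C$. It satisfies $p^n=P_C(p^n-\lambda_n(F_0(0),0))$. Nonexpansiveness shows that $\|y^n-p^n\|$ is $O_*(\|\bar\omega^n\|+\sigma)$, and hence so are $\|\bar y^n\|$ and $\|d^n\|$.

Apply (3.4) with $x=p^n$. Since $\langle F(y^n),y^n-p^n\rangle\ge\nu\|\bar y^n\|^2-\sigma\Gamma^2$, we get
$$\|\bar u^n\|^2-\|\bar\omega^n\|^2\le-(1-2\gamma-r_n^2)\|d^n\|^2-2\mu\nu\|\bar y^n\|^2+2K\sigma\Gamma^2.$$
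At a safe step, the right side is at most $-c_*\|\bar\omega^n\|^2+O_*(\sigma)$, because $\|\bar\omega^n\|\le\|d^n\|+\|\bar y^n\|$. At an unsafe step it is $O_*(\|\bar\omega^n\|^2+\sigma)$.

Let $\bar\Lambda_n$ be the energy of Lemma 3.6 for the barred sequences, with $x=0$. After decreasing $c_*$, we have $\bar\Lambda_{n+1}\le(1-c_*)\bar\Lambda_n+O_*(\sigma)$ at safe steps. At the $O(\ell)$ unsafe steps, $\bar\Lambda_{n+1}=O_*(\bar\Lambda_n+\sigma)$. Thus
$$\bar\Lambda_n=O_*\big((1-c_*)^n+\sigma\big).$$
By (4.9), there is $n_0>N$, independent of $\sigma$, such that $\hat v^n=0$ for all $n\ge n_0$ and all small $\sigma$.

*3. The rotation decays slowly.* By (3.3) and (3.5),
$$\hat\Delta^{n+1}=\beta_n\hat\Delta^n+\pi_n\mathbf i-\alpha_n\lambda_n\sigma\Omega\hat y^n,$$
where $\pi_n\ge0$, and $\pi_n=0$ for $n\ge n_0$. For $N<n\le n_0$ and small $\sigma$, this gives $\langle\hat x^n,\mathbf i\rangle\ge b_0-O_*(\sigma)\ge0$. Hence $\pi_n\langle\hat x^n,\mathbf i\rangle\ge0$ for every $n>N$.

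Put $\psi_n=\|\hat x^n\|^2$. We have $\langle\hat x^n,\Omega\hat x^n\rangle=0$ and $\|y^n-x^n\|\le\|d^n\|+\|\Delta^n\|$. So for $n>N$,
$$\psi_{n+1}-\psi_n\ge2\langle\hat x^n,\hat\Delta^{n+1}\rangle\ge\beta_n(\psi_n-\psi_{n-1})-2K\sigma\Gamma\big(\|d^n\|+\|\Delta^n\|\big).$$
Here $\psi_{N+1}\ge b_0^2$ and $\psi_N=0$, and $\beta_n$ is bounded away from $1$ by (3.5). Sum the negative parts of the increments, and use (3.7) and the Cauchy–Schwarz inequality. This yields $\psi_n\ge b_0^2-O(K\sigma\Gamma^2\sqrt n)$. Therefore
$$\|\hat x^n\|\ge b_0/2\quad\text{for }N<n\le T:=c\,b_0^4/(K\sigma\Gamma^2)^2.\tag{4.10}$$

*4. The residual.* Set $\sigma=4\varepsilon/b_0$. Suppose that $\|x\|\le\Gamma$ and $\operatorname{res}(x)\le\varepsilon$, and let $y=P_C(x-F(x))$. Testing (2.1) with $0\in C$ gives $\langle F(x),y\rangle\le\langle x-y,y\rangle$. Hence
$$\nu\|\bar y\|^2\le\langle F(y),y\rangle\le2\|x-y\|\|y\|=O_*(\varepsilon).$$
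For small $\varepsilon$, (4.9) gives $\chi(y)<0$, so $\hat x-\hat y=\sigma\Omega\hat x$. Consequently
$$\|\bar x\|=O_*(\sqrt\varepsilon),\qquad\|\hat x\|\le b_0/4.$$
The first bound excludes $x=x^n$ for $n\le N$, since these $\bar x^n$ are nonzero and independent of $\varepsilon$. The second excludes $N<n\le T$, by (4.10). Thus $I_m(K,\varepsilon)\ge T$, and $b_0\asymp R^2/\Gamma$ gives the claim. □

**Theorem 4.4.** *Under Assumption 3.2, there are $K_0$ and $X_0$, depending only on $\mu,\gamma,\kappa,\alpha,\bar\delta$, such that the following hold for $K\ge K_0$, with $\ell=\log K$.*

(1) *If $2\le m\le\ell/X_0$, then*
$$\log E_m(K)=\frac{m-1}{2}\,\ell\Big(\log_2\frac\ell m+O\Big(\log\log\frac\ell m\Big)\Big).$$

(2) *If $\log_{1/\mu}K\le m\le\infty$, then*
$$\log E_m(K)=\frac{\ell^2}{4\log(1/\mu)}+O(\ell\log\ell).$$

(3) *For all finite $m\ge2$, we have $\log E_m(K)\asymp m\ell\log(1+\ell/m)$.*

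(4) *The formulas in (1) and (2) also hold for $\frac12\log(\varepsilon^2I_m(K,\varepsilon))$, provided that $\varepsilon$ is sufficiently small in terms of $m$, $K$ and the parameters of the algorithm.*

*Proof.* The upper bounds in (1), (2) and (4) follow from Theorem 3.8.

1. Put $X=\ell/m$, $k=m-1$ and $J=\lfloor\log_2(X/\log X)\rfloor$. Then $k(2^J-1)h'\le h'\ell/\log X$. So (4.1) holds when $X_0$ is large, and $\log\lambda_n^\circ\ge\ell(1-h'/\log X)$. Since $J\log\ell=O(\ell)$, (4.2) gives
$$\log R\ge\frac{m-1}{2}\,\ell\big(\log_2X-O(\log\log X)\big).$$
Proposition 4.1(1) gives $E_m(K)\ge R$.

2. Take $J=1$ and $k=\lfloor(\ell-20\log\ell)/h'\rfloor$. Then $k+1\le\ell/h\le m$, and (4.2) gives
$$\log R\ge\frac12\sum_{n=1}^k\big(\ell-(n-1)h'\big)-O(\ell\log\ell)\ge\frac{\ell^2}{4h}-O(\ell\log\ell).$$

3. For $m\le\ell/X_0$, this follows from (1) when $X_0$ is large enough. For larger $m$, we have $E_{\lfloor\ell/X_0\rfloor}(K)\le E_m(K)\le E_\infty(K)$. So both sides are of order $\ell^2$.

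4. In each of the two cases, $\log R$ is bounded below, and $\log\Gamma$ above, by the same main term up to the stated error. Proposition 4.3 gives
$$\tfrac12\log\big(\varepsilon^2I_m(K,\varepsilon)\big)\ge6\log R-5\log\Gamma-O(\ell),$$
which is the required lower bound. □

**Remark 4.5.** The leading terms do not involve $\gamma$, $\alpha_n$, $\delta_n$ or $\theta_n$. No fixed admissible tuning of the relaxation or of the two inertial steps improves them.

**Remark 4.6.** Suppose that an unsafe step is discarded and repeated with the reduced step-size, in the spirit of [4]. By the argument for (3.2), this happens $O(\log K)$ times in total. Along the accepted steps, the quantity $W_n$ in the proof of Theorem 3.8 is nonincreasing, so $\Gamma=O(1)$. The modified method reaches residual $\varepsilon$ with $O(\varepsilon^{-2}+\log K)$ projections, still without knowledge of $\|M\|$. The superpolynomial cost is therefore due to accepting these few steps.

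## 5. Conclusion

We determined how the worst case of DIRPA on monotone affine problems depends on $K=\lambda_1\|M\|$. Superpolynomial growth requires constraints, a non-normal matrix, and at least two singular values above $1/\lambda_1$. Two are enough. While their number stays fixed, each further one adds $(\frac12+o(1))\log_2\log K$ to the exponent of $K$. When their number is unrestricted, the exponent is $(\frac14+o(1))\log_{1/\mu}K$.

These are worst-case statements for large $K$, and they make no prediction for the random instances of [8]. When $m$ is proportional to $\log K$ and smaller than $\log_{1/\mu}K$, we have found the order of the exponent but not its constant.

## References

[1] G. M. Korpelevich. An extragradient method for finding saddle points and for other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[2] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.

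[3] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318–335, 2011.

[4] E. N. Khobotov. Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. *USSR Computational Mathematics and Mathematical Physics*, 27:120–127, 1987.

[5] J. Yang, H. Liu, and Z. Liu. Modified subgradient extragradient algorithms for solving monotone variational inequalities. *Optimization*, 67:2247–2258, 2018.

[6] Y. Yao, O. S. Iyiola, and Y. Shehu. Subgradient extragradient method with double inertial steps for variational inequalities. *Journal of Scientific Computing*, 90:71, 2022.

[7] P. N. Anh. Relaxed projection methods for solving variational inequality problems. *Journal of Global Optimization*, 90:909–930, 2024.

[8] J. Zou and M. Ye. Double inertial steps relaxed projection algorithm for pseudomonotone variational inequalities. *Fixed Point Methods and Optimization*, 3(1):20–35, 2026.

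[9] A. Alacaoglu, A. Böhm, and Y. Malitsky. Beyond the golden ratio for variational inequality algorithms. arXiv:2212.13955.

[10] L. Shen and F. Kılınç-Karzan. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662, 2026.

[11] H. Ou, A. Themelis, and P. Latafat. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936, 2026.

[12] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

[13] A. H. Ariq and D. Wiest. Transient amplification in cascaded gradient methods: exact minimax laws and tracking without resonance. arXiv:2606.04031, 2026.

[14] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3–11, 2001.

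[15] D. Cortild and J. Peypouquet. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. *Journal of Optimization Theory and Applications*, 2025. arXiv:2401.16870.

[16] T. Kato. On an inequality of Hardy, Littlewood, and Pólya. *Advances in Mathematics*, 7:217–218, 1971.

[17] M. S. Livšic. On the spectral decomposition of linear non-selfadjoint operators. *Matematicheskii Sbornik*, 34(76):145–199, 1954.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[19] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *Conference on Learning Theory*, 2020.
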